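# Exponentially Late Failure in Semiloop Unification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semiloop defines an infinite sequence of first-order unification problems, its extensions. It is loop unifiable when all of them are unifiable. We ask how late the first non-unifiable extension can occur, and show that it can be exponentially late in the size of the terms and the spread of their variable indices. This happens with one binary function symbol, one variable class per side and one occurrence of the recursion variable. The extendable term can even be fixed up to its indices. The same construction shows that semiloop unification is PSPACE-hard. For a syntactic subclass containing these examples, the *anchored* semiloops, we also prove that a failure, if there is one, occurs within exponentially many extensions. Loop unifiability of anchored semiloops with indices in unary is PSPACE-complete.

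## I. Introduction

Cut-elimination by resolution [1] turns the analysis of a proof into the refutation of a clause set. For an inductive proof one obtains a recursively defined sequence of clause sets, and a uniform refutation has to solve a sequence of unification problems [2]. Cerna [3] isolated a basic form of this task, *semiloop unification*. One term is extended repeatedly, with its variable indices shifted each time, and every extension must unify with a fixed term.

The examples in [3] show that early extensions can mislead. A semiloop with two variables on each side is reported to fail at its 14th extension. Another shows cyclic behavior at the 11th extension and is not unifiable at the 28th. The sufficient condition for infinite unifiability in [3] accordingly asks for a cycle in an extension beyond $2\Delta(s)$, where $\Delta(s)$ is the difference between the largest and smallest index in the extendable term $s$. Both failures occur before $3\Delta(s)$. Is that the general rule, or can a semiloop stay unifiable for much longer and then fail?

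Later work [4] treats the more general uniform schematic unification problems. It presents an algorithm whose completeness is conditional on a stability property. To our knowledge, no superpolynomial lower bound on the first failure has been given for semiloops, and no hardness result beyond that of first-order unification.

Neighboring formalisms do not answer the question. Primal grammars [5] have a decidable unification problem, but restrict variables in a way that semiloops do not. Cycle unification [6] iterates a binary Horn clause, and the halting problem for one such clause is undecidable [7]. A clause, however, may introduce many fresh variables at each step. A semiloop with one variable class per side eventually introduces only one.

We show that one fresh variable per step suffices to simulate linear-space computations. Semiloops can therefore fail exponentially late, and their unification problem is PSPACE-hard (Theorem 1). The simulation passes through shift registers that are injective in their newest entry. These are related to permutive cellular automata, whose prediction problem is studied in [8]. PSPACE-hardness for cellular automata on cyclic configurations, without injectivity, appears for example in [9]. We also use a classical fact on the period of a linear shift register (see [10]) and the folklore method of repeatedly crossing off every second cell.

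We then prove an exponential upper bound and membership in PSPACE for anchored semiloops with unary indices (Theorem 2). This class is specified in Definition 2.

## II. Preliminaries

All terms are built from variables and one binary symbol $h$, as in the examples of [3]. The size of $t$ is $|t|$, and $t|_q$ is its subterm at position $q$. Variables have height $0$. We use the list notation
$$[a_1,\dots,a_r\mid b]=h(a_1,h(\dots h(a_r,b)\dots)),$$
which means $b$ when $r=0$.

Most general unifiers (m.g.u.s) are idempotent and introduce no new variables. The *value* of a term is its image under the m.g.u. being considered. We use two standard facts [11].

- **(U1)** If the value of a variable is not a variable, then it is the value of a non-variable subterm of the problem.
- **(U2)** Terms stored with shared subterms can be unified in polynomial time. The unified term has no more distinct subterms than the problem.

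## III. Semiloops and Their First Failure

A *semiloop* $\langle s,t|$ consists of a term $s$ over $x_0,x_1,\dots$ and a recursion variable $\hat a$, and a term $t$ over $y_0,y_1,\dots$. Let $s_0=\hat a$. To obtain $s_{n+1}$, raise all indices in $s_n$ by one and then replace $\hat a$ by $s$. The *$n$-extension* is the problem $s_n\stackrel?=t$.

An extension is *extendably unifiable* if it is unifiable and the value of $\hat a$ is not a variable. The semiloop is *loop unifiable* if every extension is unifiable [3].

It is convenient to number the variables in the opposite direction. Fix an integer $e$ and write $z_{e-j}$ for $x_j$ in $s$. Let $u\langle i\rangle$ be $u$ with $i$ added to every $z$-index. Up to renaming, the $n$-extension is
$$P_n:\qquad s\langle0\rangle\big[s\langle1\rangle[\cdots s\langle n-1\rangle[\hat a]\cdots]\big]\stackrel?=t,$$
where these brackets denote replacement of $\hat a$. We call $s\langle i\rangle$ *level $i$*. Since $P_{n+1}$ is an instance of $P_n$, the unifiable extensions form an initial segment.

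**Definition 1.** The *first failure* $\mathit{ff}(s,t)$ is the least $n$ for which $P_n$ is not unifiable, or $\infty$ if there is none.

**Example 1.** Let $u=h(z_1,z_0)$, $s=h(u,\hat a)$ and $t=[h(y_1,y_2),y_2\mid h(y_1,y_2)]$. For $n\ge3$, eliminating the $y$-variables from $P_n$ leaves
$$z_0=u\langle1\rangle,\qquad u\langle0\rangle=[u\langle2\rangle,\dots,u\langle n-1\rangle\mid\hat a].$$
The second equation gives $z_1=u\langle2\rangle$. Together with the first it also gives $u\langle1\rangle=[u\langle3\rangle,\dots\mid\hat a]$, and the process repeats. Each copy of $u$ is first stored in a variable and later used as a pattern for another copy. Our lower bound builds on this mechanism.

**Definition 2.** The *side terms* of $s$ are its maximal subterms not containing $\hat a$. Let $H$ be their greatest height, and let $\delta$ be the greatest common divisor of the differences between indices in $s$. The semiloop is *anchored* if

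- $\hat a$ occurs exactly once in $s$, and
- some side term has, at depth $H-1$, a subterm $h(z_a,z_b)$ with $|a-b|=\delta>0$.

We call this subterm the *anchor*.

**Example 2.** Example 1 is anchored with $\delta=1$. The semiloop
$$\langle h(h(x_6,h(x_1,x_6)),\hat a),\ h(y_1,h(y_2,y_1))|$$
of [3] is anchored with $\delta=5$.

## IV. An Exponential Lower Bound

Fix a deterministic one-tape Turing machine $\mathcal M$ with the following properties:

- its head moves at every step and never leaves the input, which includes two endmarkers;
- deciding whether it halts on a given input is PSPACE-hard;
- for each $m\ge4$, it halts on some input of length $m$ after at least $2^{m-3}$ steps.

To obtain $\mathcal M$, pad the PSPACE-complete set of true quantified Boolean formulas [12] so that it is decidable in linear space. Replace rejection by an infinite loop, and reserve one input symbol to start a binary counter.

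We simulate $\mathcal M$ in three stages. The last stage imposes an injectivity condition, and the first two bring the computation into a form that satisfies it.

### A. Sweep Machines

**Definition 3.** A *sweep machine* consists of finite $\mathbb F_2$-vector spaces $V,U$, a function $\mu:V\to U$ and a partial function $g:V\times U\to V$. It acts on cells $a_1,\dots,a_m\in V$ and a carry $q\in U$, initially $0$. A *sweep* performs
$$(a_j,q):=\big(g(a_j,q),\ q+\mu(a_j)\big)\qquad\text{for }j=1,\dots,m.$$
Sweeps are repeated until $g$ is undefined, at which point the machine *stops*.

A cell can add to the carry but cannot overwrite it, so it has no direct way to address its neighbor.

**Lemma 1.** There is a sweep machine with the following property. From an input of $\mathcal M$ and a power of two $m$ at least its length, one can compute in time polynomial in $m$ the contents of $m$ cells on which the sweep machine stops exactly if $\mathcal M$ halts. It makes at least as many sweeps as $\mathcal M$ makes steps. Appending cells with content $0$ has no effect.

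*Proof.* Give each cell a state, a phase bit and room for one element of $U$. Let the *message* $\mu$ of a cell depend only on its state. Consider two sweeps starting with carry $0$. In the first, each cell sees and stores the sum of the messages to its left. In the second, it sees its own message plus the sum of those to its right, and only then changes its state. The carry returns to $0$. It thus suffices to describe simultaneous updates in which each cell knows its state and these two sums.

A state consists of a tape symbol, two marks called *candidate* and *counter*, a control state of $\mathcal M$, and a mode, which is *ready*, *left* or *right*. All cells agree on the control state and the mode. We start in ready mode with the input padded by blanks.

In ready mode, the cell under the head is the only candidate. Its message is a nonzero code of its tape symbol, and all other messages are $0$. Every cell therefore learns the scanned symbol and on which side the head lies. If $\mathcal M$ has no transition, the update is undefined. Otherwise the head cell writes, and all cells record the new control state and take the direction of movement as their mode. The candidates become the cells strictly on that side of the head, and every cell becomes a counter.

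In mode right, the message of a cell is its pair of marks. If the number of counters is odd, the mode becomes ready. Otherwise a counter keeps its mark exactly if an even number of counters lie to its left, and the same rule applies to candidates. After $\log_2m$ such steps one counter remains, and so does one candidate, the right neighbor of the old head position. Mode left is symmetric.

Encode the cell contents by nonzero vectors of $V$, and put $\mu(0)=0$ and $g(0,q)=0$. ∎

### B. Permutive Registers

**Definition 4.** A *permutive rule* is a partial binary operation $F$ on a finite set such that $v\mapsto F(v,w)$ is injective on its domain for every $w$. Its *run* from $v_1,\dots,v_N$ is given by
$$v_i=F(v_{i-1},v_{i-N})\qquad(i>N)$$
for as long as this is defined.

In this subsection, $N=2^\kappa$ with $\kappa\ge5$ odd, so $N\equiv2\pmod3$. Put
$$T=N^2-1,\qquad \alpha=(N+1)/3,\qquad m'=N-1-2\alpha.$$
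Then $N/4\le m'<N$.

Call a two-sided sequence in an $\mathbb F_2$-vector space *linear* if $X_i=X_{i-1}+X_{i-N}$ for all $i$. Any $N$ consecutive entries extend uniquely to a linear sequence. On linear sequences the delay operator $\xi$ is invertible and satisfies $\xi^N=1+\xi$. Hence $\xi^{N^2}=1+\xi^N=\xi$, and every linear sequence has period $T$.

Data stored in a linear sequence thus reappear every $T$ steps. The next lemma lets a fixed rule recognize when this happens.

**Lemma 2.** There is a linear sequence $(C_i)$ in $\mathbb F_2^6$ such that $C_i=(1,\dots,1)$ exactly if $i$ is congruent modulo $T$ to one of $1,\dots,m'$. Its entries $C_1,\dots,C_N$ are computable in time polynomial in $N$.

*Proof.* Represent each residue modulo $T$ as $i=a+bN\in\{1,\dots,T\}$ with $0\le a,b<N$, and call $b$ its *row*. Put $\gamma_i=1$ if the binary expansions of $a$ and $b$ have no common $1$, and $\gamma_i=0$ otherwise. Over $\mathbb F_2$,
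$$\sum_{i=1}^T\gamma_i\xi^i=1+\prod_{j<\kappa}\big(1+\xi^{2^j}+\xi^{N2^j}\big)=1+(1+\xi+\xi^N)^{N-1}.$$
Multiplying by $1+\xi+\xi^N$ gives $\xi+\xi^{N^2}$, which vanishes modulo $\xi^T-1$. So $\gamma$ is linear.

Let $C_i$ consist of the six bits $\gamma_{i+j\alpha+\varepsilon}$ with $j\in\{0,1,2\}$ and $\varepsilon\in\{0,1\}$. Since $\gamma_1=\dots=\gamma_N=1$, all six are $1$ for $1\le i\le m'$.

Conversely, suppose all six are $1$ at $i=a+bN$. Whenever $\gamma_l=\gamma_{l+1}=1$, the row of $l$ is even, because $l$ or $l+1$ is an odd number in that row. So $i$, $i+\alpha$ and $i+2\alpha$ lie in even rows. Adding $\alpha$ to a number in an even row raises the row by at most one. Hence all three lie in row $b$, and $a\le m'$.

It remains to show that $b=0$. This follows if each bit $j<\kappa$ is set in one of $a$, $a+\alpha$, $a+2\alpha$. Otherwise their residues modulo $2^{j+1}$ all lie in $[0,2^j)$. The two successive differences of these residues are congruent modulo $2^{j+1}$ and less than $2^j$ in absolute value. They therefore equal the same integer $d$, and $|2d|<2^j$. Now $3d\equiv3\alpha\equiv1\pmod{2^{j+1}}$ and $|3d-1|<2^{j+1}$. So $3d=1$, which is impossible. ∎

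**Lemma 3.** For every sweep machine there is a permutive rule, independent of $N$, with the following property. From the contents of $m'$ cells one can compute $v_1,\dots,v_N$ in time polynomial in $N$ so that the run is finite exactly if the machine stops. The length of the run is at least the number of sweeps.

*Proof.* The symbols are triples $v_i=(C_i,X_i,Q_i)\in\mathbb F_2^6\times V\times U$. The rule sets $C_i=C_{i-1}+C_{i-N}$. If $C_{i-N}=(1,\dots,1)$, it sets
$$X_i=X_{i-1}+g(X_{i-N},Q_{i-1}),\qquad Q_i=Q_{i-1}+\mu(X_{i-N}),$$
and is undefined if $g$ is. Otherwise it sets $X_i=X_{i-1}+X_{i-N}$ and $Q_i=Q_{i-1}$. From $v_i$ and $v_{i-N}$ we can recover $C_{i-1}$, then $Q_{i-1}$, then $X_{i-1}$. So the rule is permutive.

Take $C_1,\dots,C_N$ from Lemma 2, put the cells in $X_1,\dots,X_{m'}$, and set the other initial components to $0$. Let $X'_1,\dots,X'_{m'}$ be the cells after a sweep with initial carry $Q_N$. Put $X'_j=X_j$ for $m'<j\le N$, and extend $X'$ to a linear sequence.

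For $j\le m'$, step $N+j$ evaluates $g$ on cell $j$ and the current carry, obtaining $X'_j$, and updates the carry. It is undefined exactly if the machine stops at that cell. The subsequent steps up to $T+N$ use the second case of the rule. As $X_N=X'_N$, induction gives $X_i=X'_i$ for $m'<i\le T+N$.

By periodicity, $X_{T+j}=X'_j$ for $1\le j\le N$. Also, $Q_{T+N}$ is the carry after the sweep. The argument now repeats, with one sweep every $T$ steps. ∎

### C. From Registers to Semiloops

Let $F$ be a permutive rule on $\{1,\dots,K\}$, let $N\ge2$ with $N\equiv2\pmod3$, and let $v_1,\dots,v_N$ be given. We construct a semiloop with $s=h(u,\hat a)$, where $u$ is a list.

As in Example 1, suffixes of copies of $u$ are stored in variables and later used as patterns. The $i$th pattern comes from a level $n_i$, whose deviation from an arithmetic progression encodes $v_i$. When a pattern is used up, its final variable supplies the next one. Which suffix that variable holds depends on the relative position of two earlier patterns, and this is how $F$ is evaluated.

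**The coding.** Put $B=2K+1$ and $R=B^3$. For an integer $\tau$ let $d_\tau(v)=vB^{\tau\bmod3}$, so that $0<d_\tau(v)<R$. For $\tau\in\mathbb Z/3$ define
$$k(\tau,v,w)=R+d_{\tau+1}(w)-d_{\tau-1}(v),$$
$$r(\tau,v,w)=R+d_{\tau+1}(w)-d_\tau(F(v,w)),$$
the latter only when $F(v,w)$ is defined. Both numbers lie strictly between $0$ and $2R$.

Representations in base $B$ with digits from $-K$ to $K$ are unique. Thus $k$ determines $(\tau,v,w)$, and $r$ determines $\tau$, $w$ and $F(v,w)$. Since $F$ is permutive, $r$ determines $v$ too. We can therefore choose a permutation $\pi$ of $\{1,\dots,4R\}$ that fixes every number above $2R$ and satisfies
$$\pi(r(\tau,v,w))=k(\tau,v,w)$$
whenever $F(v,w)$ is defined.

Call the numbers $r(\tau,v,w)$ *active*. For such a number put
$$\lambda(r)=3R+d_\tau(F(v,w))-d_{\tau-1}(v),$$
which lies strictly between $2R$ and $4R$. For every other $r\le4R$ put $\lambda(r)=4R+2$.

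**The extendable term.** Put
$$D=3RN+R,\qquad c=3R-D,\qquad \beta=D-5R.$$
Let $e_{4R+2}=z_\beta$. Let $e_{4R+1}=[z_0,\dots,z_0\mid z_1]$, with $4R+1$ entries. For $1\le r\le4R$ let
$$e_r=\big[e_{4R+2}\langle D-r\rangle,\dots,e_{\lambda(r)+1}\langle D-r\rangle\ \big|\ z_{-\pi(r)}\big].$$
If $r$ is not active, this is just the variable $z_{-\pi(r)}$. If $r$ is active, it refers only to entries numbered above $2R$, so the definition is not circular. Finally, let
$$Y^\ell=[e_\ell,\dots,e_1\mid z_c],\qquad u=Y^{4R+2},\qquad s=h(u,\hat a).$$

The entries of the list $e_r\langle n\rangle$ are identical to the first entries of $u\langle n+D-r\rangle$. Hence the equation $e_r\langle n\rangle=u\langle n+D-r\rangle$ is equivalent to
$$z_{n-\pi(r)}=Y^{\lambda(r)}\langle n+D-r\rangle.\tag{1}$$

Only the indices in $s$ depend on $N$, and each is an affine function of $N$. They lie in $[c,2D)$, so $\Delta(s)=O(N)$. Writing $x_{2D-j}$ for $z_j$ returns us to the notation of [3].

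The term $s$ meets Definition 2. Both $u$ and each active $e_r$ are lists with at most $4R+2$ entries, the second being a copy of $e_{4R+1}$. That copy reaches depth $4R+3$ in the list. So the deepest variables of $u$ lie in shifted copies of $h(z_0,z_1)$, and $\delta=1$.

**The fixed term.** Put $n_0=\beta-c=6R(N-1)$. For each entry $v_i$ of the run put
$$n_i=n_0+3Ri+d_i(v_i),\qquad \ell_i=n_i-n_{i-1}.$$
Then $2R<\ell_i<4R$. Write $w_i$ for the variable $z_{n_i+c}$, which ends the list $u\langle n_i\rangle$.

Let $t=[t_0,\dots,t_{n_0+D-1}\mid y_1]$, where for $1\le i\le N$
$$t_{n_{i-1}-n_0}=h(y_i,*),\qquad t_{n_i}=[\underbrace{*,\dots,*}_{4R+2-\ell_i}\mid y_i].$$
All other entries are $*$, and each $*$ stands for a different fresh $y$-variable. The $2N$ specified positions are distinct and in range, because $n_{N-1}-n_0<n_0$ and $n_N<n_0+D$. We have $|t|=O(N)$.

**Lemma 4.** If the run is infinite, then $\langle s,t|$ is loop unifiable. If the run has length $I$, then $\mathit{ff}(s,t)=n_I+D+1$.

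*Proof.* Consider the equations
$$\mathsf L_i:\quad w_{i-1}=Y^{\ell_i}\langle n_i\rangle,$$
$$\mathsf T_i:\quad w_i=[u\langle n_i+D\rangle,\dots,u\langle n-1\rangle\mid\hat a],$$
and the sets of equations
$$\mathsf B_i=\big\{z_{n_i-\pi(r)}=Y^{\lambda(r)}\langle n_i+D-r\rangle\ :\ 1\le r\le\ell_i\big\}.$$
The first entry of $u\langle n_{i-1}-n_0\rangle$ is $w_{i-1}$. So for $n\ge n_0+D$, eliminating the $y$-variables from $P_n$ leaves exactly $\mathsf L_1,\dots,\mathsf L_N$ and $\mathsf T_0$.

*Evaluating the rule.* Let $i>N$, and suppose $v_{i-1}$ is defined. Put $k=k(i,v_{i-1},v_{i-N})$. Since $i-N\equiv i+1\pmod3$, the definitions give
$$n_{i-N}-k=n_{i-1}+c.\tag{2}$$
If $v_i$ is defined, then $r=r(i,v_{i-1},v_{i-N})$ satisfies
$$\pi(r)=k,\qquad n_{i-N}+D-r=n_i,\qquad \lambda(r)=\ell_i.$$
As $r<2R<\ell_{i-N}$, the equation $\mathsf L_i$ belongs to $\mathsf B_{i-N}$.

*Reducing the extension.* We claim that if $v_1,\dots,v_j$ are defined and $n\ge n_j+D$, then $P_n$ reduces to the equivalent system
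$$\mathsf L_1,\dots,\mathsf L_N,\quad \mathsf B_1,\dots,\mathsf B_j,\quad \mathsf T_j.\tag{3}$$
We have seen this for $j=0$. For $j\ge1$, the system for $j-1$ contains $\mathsf L_j$, so we may replace $w_{j-1}$ in $\mathsf T_{j-1}$ by $Y^{\ell_j}\langle n_j\rangle$. Decomposing the two lists gives $\mathsf T_j$ and the equations $e_r\langle n_j\rangle=u\langle n_j+D-r\rangle$ for $1\le r\le\ell_j$. By (1), these are equivalent to $\mathsf B_j$.

*Unifiability.* Take $n=n_j+D$. Then $\mathsf T_j$ is $w_j=\hat a$, and $\hat a$ occurs nowhere else in (3).

The other equations have distinct variables on the left. Indeed, $\pi$ permutes $\{1,\dots,\ell_i\}$, so $\mathsf B_i$ binds each variable with index in $[n_{i-1},n_i)$ once. The equations $\mathsf L_1,\dots,\mathsf L_N$ bind distinct variables with indices at most $n_{N-1}+c<n_0$.

In each of these equations, every index on the right exceeds the index on the left. For $\mathsf L_i$, the least index on the right is $n_i+c>n_{i-1}+c$. For $\mathsf B_i$, it is $n_i+3R-r$, which exceeds $n_i-\pi(r)$ because $r-\pi(r)<2R$. Solving the equations in order of decreasing left index gives a unifier. So $P_{n_j+D}$ is unifiable, which settles the case of an infinite run.

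*Failure.* Suppose $v_{I+1}$ is undefined, and take $j=I$ and $n=n_I+D+1$. Put $k=k(I+1,v_I,v_{I+1-N})$ and $r=\pi^{-1}(k)\le2R$. Since $k$ determines its triple, $r$ is not active. By (2), the set $\mathsf B_{I+1-N}$ contains
$$w_I=u\langle n'\rangle,\qquad n'=n_I+3R+k-r.$$
On the other hand, $\mathsf T_I$ reads $w_I=h(u\langle n_I+D\rangle,\hat a)$. Comparing first entries gives
$$z_{n'+\beta}=u\langle n_I+D\rangle.$$
Here $n'+\beta-(n_I+D)=k-r-2R$ lies between $-4R$ and $-1$. All of $z_{-4R},\dots,z_{-1}$ occur in $u$, so this equation fails the occurrence check. ∎

**Theorem 1.** There is a term $s[N]$ over $h$, with one variable class and one occurrence of $\hat a$, whose shape is fixed and whose indices are affine functions of $N$. For $N=2^\kappa$ with $\kappa\ge5$ odd, the semiloops $\langle s[N],t|$ are anchored, and the following hold.

1. For each such $N$ there is a term $t$ with $|t|+\Delta(s[N])=O(N)$ and
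$$2^{N/4-3}\le\mathit{ff}(s[N],t)<\infty.$$
2. Given $N$ in unary and $t$, deciding whether $\langle s[N],t|$ is loop unifiable is PSPACE-hard.

*Proof.* Lemmas 1 and 3 give one fixed permutive rule. Let $s[N]$ be the term constructed for it. Given an input of $\mathcal M$ of length at most $m=N/4$, apply Lemma 1, append $m'-m$ zero cells, and apply Lemmas 3 and 4. This produces $t$ in time polynomial in $N$. The semiloop is loop unifiable exactly if $\mathcal M$ does not halt. If $\mathcal M$ halts, the first failure exceeds its running time.

For the first claim, use the input of length $m$ that starts the counter. For the second, choose the least admissible $N$, which is linear in the input length, and recall that PSPACE is closed under complement. ∎

Thus testing polynomially many extensions does not decide semiloop unification. Unless $\mathrm{NP}=\mathrm{PSPACE}$, neither loop unifiability nor its failure has certificates of polynomial size that can be checked in polynomial time. The hardness also applies to the primitive schematic unification problems of [4]. After making the indices non-negative, take the rule $L_i\mapsto h(u\langle i\rangle,L_{i+1})$ and the equation $L_0\stackrel?=t$.

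## V. An Exponential Upper Bound for Anchored Semiloops

Throughout this section $\langle s,t|$ is anchored, and $H$ and $\delta$ are as in Definition 2. Let $p$ be the position of $\hat a$ in $s$. Normalize the least and greatest $z$-index in $s$ to $0$ and $\Delta=\Delta(s)$, and put
$$E=|t|+\Delta,\qquad \nu=|s|+|t|+\Delta.$$
We show that the part of an m.g.u. that affects later extensions has polynomial size.

### A. The Size of the Relevant Bindings

Assume in this subsection that $n\ge\Delta$ and that $P_0,\dots,P_n$ are extendably unifiable. Values refer to the m.g.u. of $P_n$.

For $0\le r\le n|p|$, let $S_r$ be the value of the subterm of the left side reached by the first $r$ letters of $p^n$. These *spine terms* decrease strictly in size. Put $A_i=S_{i|p|}$.

Apply (U1) to $\hat a$ in $P_i$. The subterm it provides cannot contain $\hat a$, by size, and the equality persists in $P_n$. So $A_i$ is the value of a non-variable subterm of $t$, or of a non-variable subterm of a side term on a level before $i$. Call $i$ *regular* in the second case. Since the $A_i$ are distinct, at most $|t|$ levels are not regular.

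Let $L$ be a set of terms closed under subterms. A level is *mixed for $L$* if some, but not all, of its $z$-variables have values in $L$.

**Lemma 5.** For every such $L$, the $z$-variables on mixed levels take at most $6E\Delta$ distinct values.

*Proof.* Let $Z$ be the set of values of $z_0,\dots,z_{n+\Delta-1}$. Form a directed graph on $Z$, without parallel edges, by joining the value of $z_j$ to that of $z_{j+\delta}$ for $0\le j<n+\Delta-\delta$. At most $\delta$ vertices lack an outgoing edge, and at most $\delta$ lack an incoming edge. With at most $E-\delta$ exceptions, each edge joins the values of the two variables of the anchor on a regular level $i<n$. We assign distinct vertices to these edges.

Let $q$ be the position of the anchor in $s$, so $|q|\ge H$. For regular $i$, the term $A_i$ is the value of a term over $z$-variables of height at most $H$. Hence the path $q$ in $A_i$ meets $Z$. Write $q=q'q''$, where $v=A_i|_{q'}\in Z$ and $q''$ is as short as possible. We claim that $v$ determines the edge.

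Call a position of $v$ *open* if it leads to a non-variable term and none of its nonempty prefixes, itself included, leads to an element of $Z$. The position $q''$ is open. There are two cases.

- The position $q'$ lies within the side term containing the anchor. Then $v$ is the value of a non-variable term over $z$-variables of height at most $|q''|+1$. So the greatest length of an open position is $|q''|$, which is less than $H$. This length determines the suffix $q''$ of $q$, and $v|_{q''}$ is the value of the anchor.
- The position $q'$ lies strictly above that side term. Then $|q''|\ge H$, so $v$ cannot arise in the first case for any level. Moreover $q'$ is a proper prefix of $p$, and $v=S_{i|p|+|q'|}$ determines $i$.

This proves the claim. Choosing one level for each edge, we obtain an injection from all but $E-\delta$ edges into $Z$. Both endpoints of an edge are subterms of its image.

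An edge with an endpoint outside $L$ has its image, if any, outside $L$. So there are at most $|Z\setminus L|+E-\delta$ such edges. At least $|Z\setminus L|-\delta$ of them start outside $L$. Thus at most $E$ edges leave $L$. By the symmetric count, at most $E$ edges enter $L$. Call these edges *crossing*.

The graph has at most $|Z|+E-\delta$ edges. The sum of $\mathrm{outdegree}-1$ over the vertices of positive outdegree is therefore at most $E$. Search breadth-first from the at most $2E$ targets of crossing edges. The layers of this search are disjoint, so each has at most $3E$ vertices. Hence at most $3E\Delta$ vertices are reachable from these targets in fewer than $\Delta$ steps. Symmetrically, at most $3E\Delta$ vertices reach the source of a crossing edge in fewer than $\Delta$ steps.

The variables of level $i$ are among $z_i,z_{i+\delta},\dots,z_{i+\Delta}$, whose values form a walk of at most $\Delta$ edges. If the level is mixed, this walk contains a crossing edge, so all its vertices have been counted. ∎

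**Lemma 6.** The term $A_{n-\Delta}$ has $O(\nu^5)$ distinct subterms.

*Proof.* Put $m=n-\Delta$, and let $L$ be the set of subterms of $A_m$. Call a level *low* if all its $z$-variables have values in $L$. We first bound the number of low levels.

Let $L'$ consist of $L$ and the values of all subterms of side terms on low levels. This set is closed under subterms. If $r+H<m|p|$, then $S_r\notin L'$. Otherwise $S_{r+H}$ would lie in $L$, although it properly contains $A_m$.

Let $i<m-2H$ be low and regular. Then $A_i$ is the value of a non-variable subterm $f$ of a side term on some level $i'$. Following $pp\cdots$ in $f$, we reach a variable with value $S_r$, where $i|p|<r\le i|p|+H$. This value is outside $L'$. The argument of $f$ that this path does not enter has the same value as a side term of level $i$. Its variables therefore have values in $L'$.

So level $i'$ is mixed for $L'$. Lemma 5 leaves at most $6E\Delta$ possibilities for $S_r$, and each leaves at most $H$ possibilities for $i$. The number of low levels is thus at most
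$$6E\Delta H+|t|+2H+\Delta=O(\nu^3).$$

Let $X$ be the set of elements of $L$ that are values of variables occurring in $P_n$. If a $z$-variable of $P_n$ has its value in $L$, it occurs on a level that is low or mixed for $L$. Together with Lemma 5, this gives $|X|=O(\nu^4)$.

For each non-variable element of $X$, use (U1) to choose a non-variable subterm of $P_n$ with that value. Also choose the subterm at $p^m$ of the left side. Each chosen term lies within $t$, within a side term, or within this last subterm, because earlier spine terms are not in $L$.

The values of the subterms of the chosen terms, together with $X$, form a subset of $L$ that contains $A_m$ and is closed under taking arguments. This subset is all of $L$, and its size is $O(|X||s|+|t|+\Delta|s|)$. ∎

### B. The Bound

We also need to treat extensions that are unifiable but not extendably so. The following lemma is a quantitative form of the analysis of finite unifiability in [3].

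**Lemma 7.** If $P_n$ is unifiable but not extendably unifiable, and $P_{n+\Delta}$ is unifiable, then $\langle s,t|$ is loop unifiable.

*Proof.* The m.g.u. of $P_n$ sends $\hat a$ to a variable $v$ of $P_n$. For $k\ge1$, the problem $P_{n+k}$ adds one equation, between $v$ and the term formed by levels $n,\dots,n+k-1$ with a fresh recursion variable. It is unifiable exactly if $v$ does not occur in the value of any $z$-variable on those levels. Only $z_n,\dots,z_{n+\Delta-1}$ matter, since later variables do not occur in $P_n$. All of them have appeared on the new levels when $k=\Delta$. ∎

**Theorem 2.** Let $\langle s,t|$ be anchored, and let $\nu=|s|+|t|+\Delta(s)$. Then either $\mathit{ff}(s,t)=\infty$ or
$$\mathit{ff}(s,t)\le2^{O(\nu^5\log\nu)}.$$
Loop unifiability of anchored semiloops with indices in unary is PSPACE-complete.

*Proof.* For unifiable $P_n$ with $n\ge\Delta$, let $W_n$ be the value of the subterm at $p^{n-\Delta}$ of the left side.

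Passing to $P_{n+1}$ adds an equation between $\hat a$ and level $n$, with a fresh recursion variable. Each $z$-variable of level $n$, except the fresh $z_{n+\Delta}$, occurs on one of the levels $n-\Delta,\dots,n-1$. So $W_n$ records the values of all variables that the new equation shares with $P_n$.

Unify $W_n$ with a copy of $s_{\Delta+1}$ over fresh variables. Matching the first $\Delta$ levels retrieves these values, and what remains is the new equation. Thus this unification succeeds exactly if $P_{n+1}$ is unifiable. In that case $W_{n+1}$ is, up to renaming, the subterm at $p$ of the result. In particular, if the sequence $W_n$ ever repeats up to renaming, the semiloop is loop unifiable.

As long as all extensions are extendably unifiable, Lemma 6 leaves $2^{O(\nu^5\log\nu)}$ possibilities for $W_n$ up to renaming. Within that many steps, either $W_n$ repeats, or an extension fails, or an extension is unifiable but not extendably so. In the last case Lemma 7 settles the problem within $\Delta$ further steps. This proves the bound.

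To decide loop unifiability, solve $P_0,\dots,P_\Delta$ directly. Then compute the terms $W_n$ in turn, sharing equal subterms and keeping only the current term and a binary counter. Reject at a failure. Accept once the counter exceeds the bound, or $\Delta$ successful steps after the first extension that is not extendably unifiable. By Lemma 6 and (U2), this uses space polynomial in $\nu$. Hardness follows from Theorem 1. ∎

The proof shows that $W_n$ is ultimately periodic, up to renaming, whenever all extensions of an anchored semiloop are extendably unifiable. This is periodicity of the kind conjectured in [3], although that conjecture is formulated for a different decomposition of the unifier.

## VI. Conclusion and Future Work

A semiloop can remain unifiable for exponentially many extensions and then fail, even when its extendable term is fixed up to indices. Semiloop unification is PSPACE-hard in the setting of [3], and PSPACE-complete for anchored semiloops with unary indices.

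Our upper bound does not cover semiloops that are not anchored. The anchor is used only in Lemma 5, so a polynomial bound in that lemma without an anchor would extend the result to all semiloops over $h$ with one occurrence of $\hat a$. It also remains to close the gap between $2^{\Omega(\nu)}$ and $2^{O(\nu^5\log\nu)}$, and to determine the complexity when indices are written in binary.
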